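# Optimal First-order Methods for Strongly Convex–Concave Saddle-Point Problems with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the dimension-free oracle complexity of computing a variational equilibrium of a zero-sum game whose players share a compact convex feasible set of diameter $D$. On a product set containing the feasible set, the payoff is $L$-smooth, $\mu$-strongly convex in the minimization block, and concave in the maximization block. For $\kappa=L/\mu\ge2$ and small $\varepsilon$, reaching gap $\varepsilon$ takes $\Theta(\kappa(\mu D^2/\varepsilon)^\alpha)$ queries. If the feasible set is known and payoff gradients are counted, then $\alpha=1/2$. If these gradients are available only at feasible points, then $\alpha=3/4$. If the payoff is known and Euclidean projections are counted, then $\alpha=1$. Without coupling, $\alpha=1/2$ suffices in all three models. The upper bounds are deterministic, and the lower bounds hold for randomized methods. For smooth convex–concave semi-infinite coupling constraints with a known multiplier bound, we give a method that projects only onto simple sets and uses $O(\varepsilon^{-1/2})$ payoff gradients and $O(\varepsilon^{-1})$ constraint evaluations. Both exponents are optimal.

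## 1 Introduction

Zero-sum games with coupling constraints arise when two opposed players draw on one resource or must meet a joint requirement under uncertainty. One player chooses $u\in U$ to minimize $f(u,v)$, and the other chooses $v\in V$ to maximize it. The pair $z=(u,v)$ must lie in a convex set $Z\subseteq X:=U\times V$. A *variational equilibrium* [1] is a solution of the variational inequality (VI)

$$z^*\in Z,\qquad \langle F(z^*),z-z^*\rangle\ge0\quad\forall z\in Z,\qquad F:=(\nabla_uf,-\nabla_vf).\tag{1.1}$$

A leading example is the semi-infinite set

$$Z=\{z\in X:\ g_i(z,y_i)\le0\ \ \forall y_i\in Y_i,\ i=1,\dots,m\}.\tag{1.2}$$

When $Z$ is a product set, strong convexity in $u$ alone improves the convergence rate from $O(1/K)$ to $O(1/K^2)$. Thilakasiri and Boob [2, Section 3] studied this one-sided curvature for (1.1)–(1.2). Their bound accelerates the terms attached to $u$. The term due to smoothness in $v$ stays at $O(1/K)$, so their guarantee requires $O(1/\varepsilon)$ payoff gradients.

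We ask how much acceleration survives the coupling. The usual argument runs an accelerated method on the value function $v\mapsto\min_uf(u,v)$. Under coupling, eliminating a block produces a sequential minimax problem, which differs from (1.1) and is NP-hard in general [3]. A different argument is needed, and the answer depends on how the problem can be queried.

### 1.1 Literature Review

The extragradient method solves smooth monotone VIs at the rate $O(1/K)$ [4]. Boob, Deng, and Khalafi [5] obtained this rate for function constraints, including coupled saddle-point problems. The paper [2] treats semi-infinite constraints, as Yao, Lin, and Yang [6] did for optimization. Other recent work on function constraints includes [7, 8]. We know of no earlier rate faster than $O(1/K)$ for (1.1) with a general coupled set and a payoff that is nonlinear and merely concave in $v$.

On product sets, acceleration is well understood. It was obtained for bilinear coupling in [9] and for general payoffs, up to logarithms, in [10, 11, 12]. The logarithms were removed in [13, 14], and lower bounds appear in [15, 16].

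Our methods use several known devices:

- Tseng's forward–backward–forward step [17], with the relative-error criterion of [18] and unequal block step sizes as in [9];
- Nesterov's averaging [19], with an auxiliary vector that plays the role of the conjugate variable in [13];
- regularization to weak coupling [12] and accumulative regularization [20];
- gradient sliding [21].

Our lower bounds start from the geometric chains of [16, 19]. The instance with exponent $3/4$ is motivated by the role of thin complex spectra in games [22]. The passage to randomized methods adapts the block Krylov reduction of [23].

### 1.2 Contributions

First, we give a single-loop method with rate $O(L^2D^2/(\mu K^2))$ for every compact convex $Z$. An iteration uses two gradients and one projection onto $Z$ in a block-weighted norm. Only the $v$-argument of the payoff is averaged, so gradients may be evaluated outside $Z$.

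Second, we show that such evaluations are necessary. If gradients are available only on $Z$, as in projection methods, the optimal rate is $\Theta(K^{-4/3})$.

Third, we show that Euclidean projections alone permit no acceleration. Their optimal rate is $\Theta(1/K)$ even when the payoff is known.

Finally, for (1.2) with smooth constraints and a known multiplier bound, we reduce the number of payoff gradients from $O(1/\varepsilon)$ in [2] to $O(1/\sqrt\varepsilon)$. We use $O(1/\varepsilon)$ constraint evaluations and prove that this order is necessary.

### 1.3 Notation and Preliminaries

Unmarked norms are Euclidean. We write $\Pi_Z$ for the Euclidean projection onto $Z$ and $N_Z$ for its normal cone.

**Assumption 1 (Convexity and smoothness).** The sets $U,V$ are closed and convex. The set $Z\subseteq X$ is nonempty, compact and convex, with diameter at most $D$. On $X$, the gradient $\nabla f$ is $L$-Lipschitz, $f(\cdot,v)$ is $\mu$-strongly convex with $0<\mu\le L$, and $f(u,\cdot)$ is concave.

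Put $\kappa=L/\mu$. As in [2], accuracy is measured by

$$R(z',z):=f(u',v)-f(u,v'),\qquad \operatorname{Gap}(z'):=\max_{z\in Z}R(z',z).$$

For $z'\in Z$, the gap bounds what either player can gain by a feasible unilateral deviation. If $f(u,\cdot)$ is $\nu$-strongly concave with $0\le\nu\le\mu$, then

$$R(z,z^*)\ge\langle F(z^*),z-z^*\rangle+\tfrac\nu2\|z-z^*\|^2\qquad\forall z\in X.\tag{1.3}$$

**Oracle models.** A method knows $X,L,\mu,D$ and a point $z_0\in Z$. It may be randomized, and it must output a point $\hat z\in Z$. Only the queries in Table 1 are counted. The complexity is the least number of queries that guarantees $\mathbb E\operatorname{Gap}(\hat z)\le\varepsilon$ on all instances in all dimensions.

| Model | Known | One query returns | $\alpha$ | Optimal gap after $K$ queries |
|---|---|---|---|---|
| I | $Z$ | $f,\nabla f$ at a point of $X$ | $1/2$ | $\Theta\big(L^2D^2/(\mu K^2)\big)$ |
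| II | $Z$ | $f,\nabla f$ at a point of $Z$ | $3/4$ | $\Theta\big(L^{4/3}D^2/(\mu^{1/3}K^{4/3})\big)$ |
| III | $f$ | $\Pi_Z$ of any point | $1$ | $\Theta\big(LD^2/K\big)$ |

*Table 1: The three models. The last column applies when $\kappa\ge2$ and $K/\kappa$ exceeds a universal constant.*

**Theorem 1.1.** *There is a universal constant $c>0$ such that the following holds in each model, under Assumption 1 with $\kappa\ge2$.*

*(a) For $0<\varepsilon\le c\mu D^2$, the complexity is $\Theta\big(\kappa(\mu D^2/\varepsilon)^\alpha\big)$.*

*(b) Suppose also that $f(u,\cdot)$ is $\nu$-strongly concave for a known $\nu\in(0,\mu]$, and that $N:=\kappa(\mu/\nu)^\alpha\ge200$. For $0<\varepsilon\le c$, reaching $\mathbb E\|\hat z-z^*\|^2\le\varepsilon\|z_0-z^*\|^2$ takes $\Theta(N\log(1/\varepsilon))$ queries.*

*All implied constants are universal, and deterministic methods attain the upper bounds.*

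The proof is completed in Section 5.2.

## 2 The One-Sided Momentum Method

For a parameter $\sigma\ge\mu$, let $a_k=1+(k-1)\mu/(6\sigma)$ and $A_k=\sum_{j\le k}a_j$. Then

$$a_{k+1}^2\le a_k^2+\frac{\mu a_k}{2\sigma},\qquad a_k^2\le A_k,\qquad A_K\ge\frac{\mu K^2}{12\sigma}.\tag{2.1}$$

The first and third inequalities follow by expansion. The second follows from the first by induction.

Let $H_k=\operatorname{diag}(a_kI,a_k^{-1}I)$ and $\|z\|_k^2=\langle z,H_kz\rangle$, with dual norm $\|\cdot\|_{k,*}$. The method keeps an average $\bar z_k=(\bar u_k,\bar v_k)$ and an auxiliary vector $p_k$. For $\theta_k\in\{1/a_k,1\}$, put $w_k(v)=(1-\theta_k)\bar v_{k-1}+\theta_kv$ and

$$G_k(u,v)=\Big(\theta_k^{-1}\big[\nabla_uf(u,w_k(v))-(1-\theta_k)(\mu u+p_{k-1})\big],\ -\nabla_vf(u,w_k(v))\Big).$$

If $\theta_k=1$, then $G_k=F$. Let $\beta_k=a_k/(\theta_kA_k)$. By (2.1), $\beta_k\le1$. Also $\theta_1=\beta_1=1$.

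**Algorithm 1: One-sided momentum**

Given $z_0\in X$, set $c_0=\bar z_0=z_0$ and $p_0=0$. For $k=1,\dots,K$:

1. Find $z_k=(u_k,v_k)\in X$ and a vector $n_k$ such that $e_k:=G_k(z_k)+n_k+\sigma H_k(z_k-c_{k-1})$ satisfies
$$\|e_k\|_{k,*}\le\tfrac\sigma2\|z_k-c_{k-1}\|_k.\tag{2.2}$$
2. Set $c_k=\Pi_X(z_k-\sigma^{-1}H_k^{-1}e_k)$.
3. Set $p_k=(1-\beta_k)p_{k-1}+\beta_k[\nabla_uf(u_k,w_k(v_k))-\mu u_k]$.
4. Set $\bar z_k=(A_{k-1}\bar z_{k-1}+a_kz_k)/A_k$.

Output $\bar z_K$.

### 2.1 Convergence Analysis

The first lemma replaces the value function by a quadratic minorant of $f(\cdot,\bar v_k)$. It does not involve $Z$.

**Lemma 2.1.** *For every $z=(u,v)\in X$,*

$$A_KR(\bar z_K,z)\le\sum_{k=1}^Ka_k\Big[\langle G_k(z_k),z_k-z\rangle-\tfrac\mu2\|u-u_k\|^2\Big].$$

*Proof.* Write $w_k$ for $w_k(v_k)$, and define

$$\begin{aligned}
\underline f_k(u)&=f(u_k,w_k)+\langle\nabla_uf(u_k,w_k),u-u_k\rangle+\tfrac\mu2\|u-u_k\|^2\ \le\ f(u,w_k),\\
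\overline f_k(v)&=f(u_k,w_k)+\langle\nabla_vf(u_k,w_k),v-w_k\rangle\ \ge\ f(u_k,v).
\end{aligned}$$

Let $h_0(u)=\frac\mu2\|u\|^2$ and $h_k=(1-\beta_k)h_{k-1}+\beta_k\underline f_k$. Then $\nabla h_k(u)=\mu u+p_k$. Since $\bar v_k=(1-\beta_k)\bar v_{k-1}+\beta_kw_k$ and $\beta_1=1$, concavity and induction give

$$h_k\le f(\cdot,\bar v_k)\ \text{ on }U,\qquad k\ge1.\tag{2.3}$$

Put $d_k=\theta_k^{-1}[\underline f_k-(1-\theta_k)h_{k-1}]$, so that $a_kd_k=A_kh_k-A_{k-1}h_{k-1}$. The quadratic $d_k$ has Hessian $\mu I$, and $\nabla d_k(u_k)$ is the first block of $G_k(z_k)$. Hence

$$\langle G_k(z_k),z_k-z\rangle-\tfrac\mu2\|u-u_k\|^2=d_k(u_k)-d_k(u)+\overline f_k(v)-\overline f_k(v_k).\tag{2.4}$$

Since $\overline f_k$ is affine,

$$\theta_k\overline f_k(v_k)+(1-\theta_k)\overline f_k(\bar v_{k-1})=f(u_k,w_k)=\underline f_k(u_k).$$

For $k\ge2$, (2.3) gives $\overline f_k(\bar v_{k-1})\ge f(u_k,\bar v_{k-1})\ge h_{k-1}(u_k)$. Therefore $\overline f_k(v_k)\le d_k(u_k)$. This also holds for $k=1$, because $\theta_1=1$.

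The right side of (2.4) is thus at least $f(u_k,v)-d_k(u)$. By convexity, its weighted sum is at least $A_K[f(\bar u_K,v)-h_K(u)]$. Now apply (2.3). ∎

**Proposition 2.2.** *For every $z\in X$,*

$$R(\bar z_K,z)\le\frac{6\sigma^2\|z-z_0\|^2}{\mu K^2}+\frac1{A_K}\sum_{k=1}^Ka_k\langle n_k,z-z_k\rangle.\tag{2.5}$$

*Proof.* Let $\tilde c=z_k-\sigma^{-1}H_k^{-1}e_k$. Then $G_k(z_k)+n_k=\sigma H_k(c_{k-1}-\tilde c)$, and (2.2) gives $\|z_k-c_{k-1}\|_k\ge2\|z_k-\tilde c\|_k$. Expanding squares,

$$\langle G_k(z_k)+n_k,z_k-z\rangle\le\tfrac\sigma2\big[\|z-c_{k-1}\|_k^2-\|z-\tilde c\|_k^2-3\|z_k-\tilde c\|_k^2\big].$$

Superscripts denote blocks. Since $a_k\ge1$,

$$-\tfrac\mu2\|u-u_k\|^2\le-\tfrac\mu4\|u-\tilde c^{\,u}\|^2+\tfrac\mu2\|z_k-\tilde c\|_k^2.$$

Define $V_k(c)=a_k\|z-c\|_k^2=a_k^2\|u-c^u\|^2+\|v-c^v\|^2$. Add the last two displays, multiply by $a_k$, and use (2.1) and $\mu\le\sigma$. This gives

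$$a_k\Big[\langle G_k(z_k)+n_k,z_k-z\rangle-\tfrac\mu2\|u-u_k\|^2\Big]\le\tfrac\sigma2\big[V_k(c_{k-1})-V_{k+1}(\tilde c)\big].$$

Projection onto $X$ acts blockwise, so $V_{k+1}(c_k)\le V_{k+1}(\tilde c)$. Sum over $k$, and apply Lemma 2.1 and the bound on $A_K$ in (2.1). ∎

### 2.2 A Single-Loop Step-Size Policy

Take $\theta_k=1/a_k$ and $\sigma=4L$, and define

$$Q_k(z)=\langle G_k(c_{k-1}),z\rangle+2L\|z-c_{k-1}\|_k^2.$$

**Lemma 2.3.** *With these parameters, every $z_k\in X$ satisfies (2.2) with $n_k=-\nabla Q_k(z_k)$.*

*Proof.* Here $e_k=G_k(z_k)-G_k(c_{k-1})$. The function $f-(1-\theta_k)\frac\mu2\|u\|^2$ is $2L$-smooth. Let $(\xi^u,\xi^v)$ be the difference of its gradients at $(u_k,w_k(v_k))$ and $(c_{k-1}^u,w_k(c_{k-1}^v))$. Then $e_k=(a_k\xi^u,-\xi^v)$, so

$$\|e_k\|_{k,*}^2=a_k\|\xi\|^2\le4L^2a_k\big(\|u_k-c^u_{k-1}\|^2+a_k^{-2}\|v_k-c^v_{k-1}\|^2\big)=4L^2\|z_k-c_{k-1}\|_k^2.\qquad∎$$

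**Theorem 2.4.** *Under Assumption 1, use these parameters and take $z_k=\arg\min_ZQ_k$. After $2K$ gradient evaluations, $\bar z_K\in Z$ satisfies*

$$R(\bar z_K,z)\le\frac{96L^2\|z-z_0\|^2}{\mu K^2}\qquad\forall z\in Z.\tag{2.6}$$

*Proof.* We have $n_k\in N_Z(z_k)$, so the sum in (2.5) is nonpositive. ∎

If $Z$ is a product set, we may take $X=Z$. All queries are then feasible, and minimizing $Q_k$ is a Euclidean projection. The exponent $1/2$ therefore suffices in all three models when there is no coupling.

## 3 Acceleration with Feasible Queries

We now take $\theta_k=1$ and perform Step 1 by an inner method that stays in $Z$. The next two lemmas apply to any convex–concave $f$ on $X$ whose gradient is $\bar L$-Lipschitz and which satisfies

$$\|\nabla_uf(u,v)-\nabla_uf(u,v')\|\le\delta\|v-v'\|,\qquad\|\nabla_vf(u,v)-\nabla_vf(u',v)\|\le\delta\|u-u'\|\tag{3.1}$$

with $\delta\le\bar L$. Let $\psi$ be a quadratic with Hessian $\sigma I$, where $\sigma\ge4\delta$. Let $z_\psi$ solve the VI on $Z$ with operator $F+\nabla\psi$.

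**Lemma 3.1.** *Let $x_0=\xi_0\in Z$ and $\gamma_t=2/(t+1)$. For $t\ge1$, set*

$$\begin{aligned}
y_t&=(1-\gamma_t)x_{t-1}+\gamma_t\xi_{t-1},\\
\xi_t&=\arg\min_{z\in Z}\big\{\langle F(y_t),z\rangle+\psi(z)+\gamma_t\bar L\|z-\xi_{t-1}\|^2\big\},\\
x_t&=(1-\gamma_t)x_{t-1}+\gamma_t\xi_t.
\end{aligned}$$

*Then $\|x_t-z_\psi\|\le t^{-1}\sqrt{8\bar L/\sigma}\,\|x_0-z_\psi\|$.*

*Proof.* The function $\phi=R(\cdot,z_\psi)$ is convex and $\bar L$-smooth. By (3.1), $\|F(y)-\nabla\phi(y)\|\le\delta\|y-z_\psi\|$. In particular, $z_\psi$ minimizes $\phi+\psi$ over $Z$, and

$$E_t:=(\phi+\psi)(x_t)-(\phi+\psi)(z_\psi)\ge\tfrac\sigma2\|x_t-z_\psi\|^2.$$

Write $\gamma=\gamma_t$, $r_t=\|\xi_t-z_\psi\|$, $d=\|\xi_t-\xi_{t-1}\|$ and $s=\|\xi_t-x_{t-1}\|$. Smoothness and convexity of $\phi$, the form of $\psi$, and optimality of $\xi_t$ give, respectively,

$$\begin{aligned}
&\phi(x_t)\le(1-\gamma)\phi(x_{t-1})+\gamma\phi(z_\psi)+\gamma\langle\nabla\phi(y_t),\xi_t-z_\psi\rangle+\tfrac12\bar L\gamma^2d^2,\\
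&\psi(x_t)=(1-\gamma)\psi(x_{t-1})+\gamma\psi(\xi_t)-\tfrac\sigma2\gamma(1-\gamma)s^2,\\
&\langle F(y_t),\xi_t-z_\psi\rangle+\psi(\xi_t)-\psi(z_\psi)\le\gamma\bar L(r_{t-1}^2-r_t^2-d^2)-\tfrac\sigma2r_t^2.
\end{aligned}$$

Since $\|y_t-z_\psi\|\le r_t+(1-\gamma)s+\gamma d$, we also have

$$\langle\nabla\phi(y_t)-F(y_t),\xi_t-z_\psi\rangle\le\delta\big[2r_t^2+\tfrac12(1-\gamma)^2s^2+\tfrac12\gamma^2d^2\big].$$

Add the first two relations to $\gamma$ times the last two. Because $\sigma\ge4\delta$ and $\bar L\ge\delta$, the negative terms absorb the error, and

$$E_t\le(1-\gamma_t)E_{t-1}+\gamma_t^2\bar L(r_{t-1}^2-r_t^2).$$

Now $\gamma_1=1$ and $(1-\gamma_t)/\gamma_t^2\le1/\gamma_{t-1}^2$. Dividing by $\gamma_t^2$ and summing gives $E_t\le\gamma_t^2\bar Lr_0^2$. ∎

**Lemma 3.2.** *Given $x_0\in Z$, at most $2+96\sqrt{\bar L/\sigma}$ evaluations of $F$ on $Z$ produce $x\in Z$ and $e\in F(x)+\nabla\psi(x)+N_Z(x)$ with $\|e\|\le\frac\sigma3\|x_0-z_\psi\|$.*

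*Proof.* Put $r=\|x_0-z_\psi\|$. If $\sigma\ge4\bar L$, take $x=\arg\min_Z\{\langle F(x_0),\cdot\rangle+\psi\}$ and $e=F(x)-F(x_0)$. Nonexpansiveness of the projection gives $\|x-z_\psi\|\le\bar Lr/\sigma\le r/4$. Hence $\|e\|\le\frac54\bar Lr\le\frac\sigma3r$.

Otherwise, at most $48\sqrt{\bar L/\sigma}$ steps of Lemma 3.1 give $x'\in Z$ with $r':=\|x'-z_\psi\|\le r/16$. Let $\psi'=\psi+\frac{3\sigma}2\|\cdot-x'\|^2$. Monotonicity gives $\langle x'-z_{\psi'},z_{\psi'}-z_\psi\rangle\ge0$, so $\|x'-z_{\psi'}\|\le r'$.

Apply the construction recursively to $\psi'$, starting from $x'$. The recursion ends because $\sigma$ quadruples at each level. It returns $x$ and $e'$ with $\|e'\|\le\frac43\sigma r'$. Strong monotonicity gives $\|x-z_{\psi'}\|\le r'/3$. Thus $e=e'-3\sigma(x-x')$ is a residual for $\psi$, and

$$\|e\|\le\big(\tfrac43+4\big)\sigma r'\le\tfrac\sigma3r.$$

The number of evaluations is at most $48\sqrt{\bar L/\sigma}+2+96\sqrt{\bar L/(4\sigma)}$, as claimed. ∎

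**Theorem 3.3.** *Under Assumption 1, a point $\bar z_K\in Z$ satisfying (2.6) can be computed with at most $50K\sqrt{1+K/(24\kappa)}$ gradient evaluations, all at points of $Z$.*

*Proof.* Run Algorithm 1 with $\theta_k=1$ and $\sigma=4L$. At iteration $k$, pass to the coordinates $(\sqrt{a_k}\,u,\ v/\sqrt{a_k})$, in which $\|\cdot\|_k$ is Euclidean. There the gradient has Lipschitz constant $\bar L=a_kL$. The two scalings cancel in (3.1), which holds with $\delta=L$.

In these coordinates, apply Lemma 3.2 with $\psi=\frac\sigma2\|\cdot-c_{k-1}\|^2$ and $x_0=\Pi_Z(c_{k-1})$. Since $\|x-z_\psi\|\le\|e\|/\sigma$,

$$\|e\|\le\tfrac\sigma3\|c_{k-1}-z_\psi\|\le\tfrac\sigma3\|x-c_{k-1}\|+\tfrac13\|e\|.$$

This is (2.2) with $z_k=x$ and $n_k\in N_Z(z_k)$. It costs at most $50\sqrt{a_k}$ evaluations. Proposition 2.2 gives (2.6). ∎

## 4 Semi-Infinite Coupling Constraints

We return to (1.2), where projection onto $Z$ is unavailable. A *constraint evaluation* returns the values and gradients of all $g_i$ at one point $(z,y_1,\dots,y_m)$. Put $\operatorname{Viol}(z)=\max\{0,\max_i\max_{y\in Y_i}g_i(z,y)\}$.

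**Assumption 2 (Constraints and multipliers).** The set $X$ has diameter at most $D$. Each $Y_i$ is compact and convex, with diameter at most $D_Y$. Each $g_i$ is convex and $M_g$-Lipschitz in $z$, concave in $y_i$, and has an $L_g$-Lipschitz gradient. There are $z^*\in Z$, $\lambda^*\ge0$ and $y_i^*\in Y_i$ with

$$0\in F(z^*)+\sum_i\lambda_i^*\nabla_zg_i(z^*,y_i^*)+N_X(z^*),\qquad\lambda_i^*g_i(z^*,y_i^*)=0.$$

A bound $\Lambda\ge\|\lambda^*\|_1+1$ is known.

Lemma 2.3 allows any $z_k\in X$, so we only need to control the sum in (2.5). We use one primal–dual process that continues across the outer iterations. Its analysis separates the primal, multiplier and index updates as in [2, 6].

**Algorithm 2: One-sided momentum with constraint sliding**

Fix integers $K,T\ge1$. Put $g_0\equiv0$, $\gamma=M_gD/\sqrt{\ln(m+1)}$ and $\tau=2L_g+M_g^2/\gamma$. Initialize $x=z_0$, $\hat y_i\in Y_i$, and the uniform probability vector $\hat\lambda$ on $\{0,\dots,m\}$.

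Run Algorithm 1 with the parameters and the choice of $n_k$ in Lemma 2.3. At iteration $k$, let $T_k=\lceil a_kT/A_K\rceil$ and $\eta=a_kT/(A_KT_k)\le1$. Repeat the following update $T_k$ times, normalizing $\lambda$ and $\hat\lambda^+$ to sum to one:

$$\begin{aligned}
y_i&=\Pi_{Y_i}\big(\hat y_i+\tfrac\eta{L_g}\nabla_yg_i(x,\hat y_i)\big),\qquad\quad\ \ \lambda_i\propto\hat\lambda_i\,e^{\eta g_i(x,y_i)/\gamma},\\
x^+&=\arg\min_{z\in X}\Big\{\tfrac\eta\Lambda Q_k(z)+\eta\sum_i\lambda_i\langle\nabla_zg_i(x,y_i),z\rangle+\tfrac\tau2\|z-x\|^2\Big\},\\
\hat y_i^+&=\Pi_{Y_i}\big(\hat y_i+\tfrac\eta{L_g}\nabla_yg_i(x^+,y_i)\big),\qquad\hat\lambda_i^+\propto\hat\lambda_i\,e^{\eta g_i(x^+,y_i)/\gamma}.
\end{aligned}$$

Let $z_k$ be the average of these $T_k$ points $x^+$.

Computing $x^+$ takes one projection onto $U$ and one onto $V$.

**Theorem 4.1.** *Under Assumptions 1 and 2, Algorithm 2 uses $2K$ payoff gradients and at most $3(K+T)$ constraint evaluations. With $C_g=L_g(D^2+\frac12D_Y^2)+\frac32M_gD\sqrt{\ln(m+1)}$,*

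$$\max\{\operatorname{Gap}(\bar z_K),\operatorname{Viol}(\bar z_K)\}\le\frac{96L^2D^2}{\mu K^2}+\frac{\Lambda C_g}T.$$

*Proof.* Fix $z\in Z$, $j\in\{0,\dots,m\}$ and $y'\in Y_j$, where $Y_0$ is a single point. Consider one inner step and write $d=\|x^+-x\|$.

Convexity, smoothness and $g_i(z,y_i)\le0$ give $g_i(x^+,y_i)\le\langle\nabla_zg_i(x,y_i),x^+-z\rangle+\frac{L_g}2d^2$. Optimality of $x^+$ then yields

$$\eta\Big[\tfrac1\Lambda\langle\nabla Q_k(x^+),x^+-z\rangle+\sum_i\lambda_ig_i(x^+,y_i)\Big]\le\tfrac\tau2\big(\|z-x\|^2-\|z-x^+\|^2\big)-\tfrac{\tau-L_g}2d^2.\tag{4.1}$$

Put $s_i=\eta g_i(x,y_i)/\gamma$ and $s_i^+=\eta g_i(x^+,y_i)/\gamma$. Nonnegativity of relative entropy and Hoeffding's lemma give

$$\ln\sum_i\hat\lambda_ie^{s_i^+}=\ln\sum_i\hat\lambda_ie^{s_i}+\ln\sum_i\lambda_ie^{s_i^+-s_i}\le\langle\lambda,s\rangle+\langle\lambda,s^+-s\rangle+\frac{M_g^2d^2}{2\gamma^2}.$$

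Consequently,

$$\eta\Big[g_j(x^+,y_j)-\sum_i\lambda_ig_i(x^+,y_i)\Big]\le\gamma\ln\frac{\hat\lambda_j^+}{\hat\lambda_j}+\frac{M_g^2}{2\gamma}d^2.\tag{4.2}$$

Let $\xi=\nabla_yg_j(x^+,y_j)-\nabla_yg_j(x,\hat y_j)$. The two projections onto $Y_j$ and Young's inequality give

$$\eta\langle\nabla_yg_j(x^+,y_j),y'-y_j\rangle\le\tfrac{L_g}2\big(\|y'-\hat y_j\|^2-\|y'-\hat y_j^+\|^2-\|y_j-\hat y_j\|^2\big)+\tfrac1{2L_g}\|\xi\|^2.$$

Using concavity and $\|\xi\|^2\le L_g^2(d^2+\|y_j-\hat y_j\|^2)$, we obtain

$$\eta\big[g_j(x^+,y')-g_j(x^+,y_j)\big]\le\tfrac{L_g}2\big(\|y'-\hat y_j\|^2-\|y'-\hat y_j^+\|^2\big)+\tfrac{L_g}2d^2.\tag{4.3}$$

Add (4.1)–(4.3) over all inner steps. The terms in $d^2$ cancel, and the remaining terms on the right telescope to at most $C_g$. The weights $\eta$ within iteration $k$ sum to $a_kT/A_K$. The maps $x\mapsto\langle\nabla Q_k(x),x-z\rangle$ and $g_j(\cdot,y')$ are convex, so

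$$\frac1{A_K}\sum_ka_k\langle n_k,z-z_k\rangle+\Lambda g_j(\bar z_K,y')\le\frac{\Lambda C_g}T.$$

By Proposition 2.2, the claimed right side bounds $\operatorname{Gap}(\bar z_K)+\Lambda\operatorname{Viol}(\bar z_K)$.

Finally, (1.3) and Assumption 2 give $\operatorname{Gap}\ge-\|\lambda^*\|_1\operatorname{Viol}$ on $X$. Hence $\operatorname{Gap}+\Lambda\operatorname{Viol}$ dominates both $\operatorname{Gap}$ and $\operatorname{Viol}$. ∎

## 5 Lower Complexity Bounds

### 5.1 Three Quadratic Instances

Fix $0<\nu\le\mu\le L/2$ with $N=\kappa(\mu/\nu)^\alpha\ge200$, and put $\ell=L/12$. Let $S$ be the shift on $\mathbb R^n$, so that $S\mathbf e_j=\mathbf e_{j+1}$ and $S\mathbf e_n=0$. Let $\Delta=2I-S-S^\top$ and $\mathcal E_j=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)$. A matrix $A$ is *Hessenberg* if $A\mathcal E_j\subseteq\mathcal E_{j+1}$ for all $j<n$.

For a nonzero $b\in\mathcal E_1$, consider

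$$f(u,v)=\tfrac\mu2\|u\|^2-\langle u,Bv\rangle-\tfrac12\langle v,(\nu I+C)v\rangle+\langle b,v\rangle.$$

Its operator is $F=(\mu u-Bv,\ (\nu I+C)v+B^\top u-b)$. The players share a subspace $\mathcal S$, and $z^*$ denotes the solution of the VI on $\mathcal S$. Put $\omega=(\nu/\mu)^{1/4}$, $s=\omega^2/2$ and $r=1-\omega$. The instances are as follows.

| Model | $\mathcal S$ | $B$ | $C$ |
|---|---|---|---|
| I | $\mathbb R^n\times\mathbb R^n$ | $\ell(I-S^\top)$ | $0$ |
| II | $\{u=sv\}$ | $\ell(I-S^\top)(I-rS^\top)^{-1}$ | $\ell\Delta-s(B+B^\top)$ |
| III | $\{((I-S)w,(I+S)w):w\in\mathbb R^n\}$ | $\ell I$ | $0$ |

The first instance is essentially that of [16]. In the second, both $B^\top$ and $C$ carry information about $1/\omega$ coordinates forward. These two effects cancel at feasible points, so a feasible query advances by only one coordinate.

**Lemma 5.1.** *In each model the following hold.*

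*(a) The payoff is $L$-smooth, $\mu$-strongly convex and $\nu$-strongly concave.*

*(b) The answer to an admissible query $(u,v)$ is determined by $b$ and the products of $u$ and $v$ with fixed Hessenberg matrices. In Model III, the answer here means $\Pi_{\mathcal S}(u,v)$.*

*(c) For every fixed $j$ and all large $n$, $\ \operatorname{dist}(z^*,\mathcal E_j\times\mathcal E_j)^2\ge\frac12e^{-80j/N}\|z^*\|^2$.*

*Proof.* (a) Since $\mu+6\ell\le L$, it suffices to show $\|B\|\le2\ell$ and $0\preceq C\preceq4\ell I$. Only Model II needs an argument.

There $B$ and $C$ are finite sections of Toeplitz operators. For $|\zeta|=1$, the symbol of $B$ is $\ell(1-\zeta)/(1-r\zeta)$. Its modulus is at most $2\ell$, because $|1-\zeta|\le|1-r\zeta|+\omega$ and $\omega\le|1-r\zeta|$. Using $\operatorname{Re}[(1-\zeta)(1-r\bar\zeta)]=\frac{1+r}2|1-\zeta|^2$, the symbol of $C$ is

$$\ell\,|1-\zeta|^2\Big(1-\frac{s(1+r)}{|1-r\zeta|^2}\Big).$$

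This lies in $[0,4\ell]$, since $s(1+r)\le\omega^2$. Both bounds pass to finite sections.

(b) The value $f(z)=\frac12\langle\nabla f(z)+\nabla f(0),z\rangle$ adds no information to the gradient. In Model I, $B$ is bidiagonal. In Model II,

$$F(sv,v)=\big((\mu sI-B)v,\ (\nu I+\ell\Delta-sB)v-b\big),$$

and $B$ is upper triangular. In Model III, let $Jw=((I-S)w,(I+S)w)$. Then $J^\top J=2I+2S^\top S$ is diagonal, so the blocks of $\Pi_{\mathcal S}=J(J^\top J)^{-1}J^\top$ are tridiagonal.

(c) The claim is invariant under scaling $b$. For $q\in(0,1)$, let $\mathbf q=(q,q^2,\dots,q^n)$. Write $\approx$ for equality up to a vector whose norm tends to zero as $n\to\infty$. Then

$$S\mathbf q=q^{-1}\mathbf q-\mathbf e_1,\qquad S^\top\mathbf q\approx q\,\mathbf q,\qquad\Delta\mathbf q\approx-\tfrac{(1-q)^2}q\mathbf q+\mathbf e_1.$$

We find $\tilde z\in\mathcal S$ with $\Pi_{\mathcal S}F(\tilde z)\approx0$. Each scalar equation below has a root in $(0,1)$ by continuity.

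*Model I.* Take $\tilde z=(\mu^{-1}\ell(1-q)\mathbf q,\ \mathbf q)$ and $b=\mu^{-1}\ell^2(1-q)\mathbf e_1$, where $\ell^2(1-q)^2=\mu\nu q$. Then $F(\tilde z)\approx0$ and $1-q\le12/N$.

*Model II.* The condition $\Pi_{\mathcal S}F(sv,v)=0$ reads $(\frac54\nu I+\ell\Delta-2sB)v=b$. Take $v=\mathbf q$ and $b=\ell\mathbf e_1$, where

$$\frac{5\nu}4=\ell\,\frac{(1-q)^2}q+\ell\omega^2\,\frac{1-q}{1-rq}.$$

We have $1-rq\le\omega+(1-q)$. Also $N=\kappa/\omega^3$, so $\kappa/\omega^2\ge N^{2/3}\ge30$. Hence

$$\frac{1-q}{\omega+(1-q)}\le\frac{15\omega^2}\kappa\le\frac12.$$

It follows that $1-q\le\omega$, and then that $1-q\le30\omega^3/\kappa=30/N$.

*Model III.* Take $\tilde z=J\mathbf q$. Since $S^\top S\mathbf q\approx\mathbf q$,

$$J^\top F(\tilde z)\approx\big[\mu\Delta+\nu(4I-\Delta)-2\ell(S-S^\top)\big]\mathbf q-b.$$

This is $\approx0$ if $b=(\mu-\nu+2\ell)\mathbf e_1$ and $\nu(1+q)^2=\mu(1-q)^2+2\ell(1-q^2)$. That equation gives $1-q\le\nu/\ell=12/N$.

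In every case, strong monotonicity yields $\nu\|\tilde z-z^*\|\le\|\Pi_{\mathcal S}F(\tilde z)\|\to0$. In the limit, the coordinates beyond $j$ carry at least a fraction $q^{2j}$ of $\|\tilde z\|^2$. Finally, $q\ge1-30/N\ge e^{-40/N}$. ∎

**Proposition 5.2.** *In each model, for every randomized method making at most $K$ queries, there is a $\nu$-strongly concave instance of Assumption 1 with $z_0=0$, $\|z^*\|=D/3$, and*

$$\mathbb E\|\hat z-z^*\|^2\ge\tfrac14e^{-80(K+1)/N}\|z^*\|^2.\tag{5.1}$$

*The bound also holds for infeasible outputs and, in Model III, for the oracle $\Pi_{\mathcal S}$.*

The proof randomly rotates a direct sum of the instances above. It is given in the Appendix.

### 5.2 Proof of Theorem 1.1

For the upper bounds in (a), take $K=\lceil10\kappa\sqrt{\mu D^2/\varepsilon}\,\rceil$. Theorem 2.4 gives Model I and Theorem 3.3 gives Model II. For Model III, use the extragradient method [4]. After $2K$ projections, its averaged iterate lies in $Z$ and satisfies $R(\bar z,z)\le L\|z-z_0\|^2/(2K)$ for all $z\in Z$.

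For the upper bounds in (b), apply the same three estimates at $z=z^*$ and use (1.3). The squared distance to $z^*$ is halved within $O(N)$ queries. Restarting gives $O(N\log(1/\varepsilon))$.

The lower bound in (b) follows from (5.1). For (a), take $\nu=200\varepsilon/D^2$. If $c$ is small enough, then $\nu\le\mu$ and $N\ge200$. Whenever $K+1\le N/80$, (1.3) and (5.1) give

$$\mathbb E\operatorname{Gap}(\hat z)\ge\frac{\nu D^2}{72e}>\varepsilon.$$

Thus $\Omega(N)=\Omega(\kappa(\mu D^2/\varepsilon)^\alpha)$ queries are necessary. ∎

### 5.3 Consequences for Semi-Infinite Constraints

The Model I instance has $Z=X$, so the $\varepsilon^{-1/2}$ payoff gradients in Theorem 4.1 are necessary. The next result treats the constraint evaluations.

**Corollary 5.3.** *Let $T\ge\kappa\ge2$. For every randomized method that knows $f$, makes $T$ constraint evaluations and outputs $\hat z\in X$, there is an instance of Assumptions 1 and 2 with one bilinear constraint, $L_g=M_g=1$, $D_Y=2$ and $\lambda^*\le LD$, on which*

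$$\mathbb E\big[\operatorname{Gap}(\hat z)+LD\operatorname{Viol}(\hat z)\big]=\Omega(LD^2/T).$$

*Proof.* Take the Model III instance of Proposition 5.2 with $\nu=L/(200(2T+1))$. Let $Y$ be the unit ball and $g(z,y)=\langle y,z-\Pi_{\mathcal S}z\rangle$. The feasible set is then $\mathcal S\cap X$, and $\operatorname{Viol}=\operatorname{dist}(\cdot,\mathcal S)$. Two calls to $\Pi_{\mathcal S}$ simulate one constraint evaluation.

Since $F(z^*)\perp\mathcal S$, Assumption 2 holds with $\lambda^*=\|F(z^*)\|$ and $\lambda^*y^*=-F(z^*)$. Before scaling, $\|b\|\le L$ and $\|z^*\|\ge1$ for large $n$. Hence $\lambda^*\le L\|z^*\|+\|b\|\le2L\|z^*\|\le LD$. By (1.3),

$$\operatorname{Gap}(\hat z)+LD\operatorname{Viol}(\hat z)\ge\tfrac\nu2\|\hat z-z^*\|^2.$$

Apply (5.1) with $K=2T$. ∎

## 6 Conclusion

For smooth strongly convex–concave games, a shared convex constraint leaves the optimal gradient rate at $K^{-2}$. The rate drops to $K^{-4/3}$ when gradients are available only at feasible points. It drops to $K^{-1}$ when Euclidean projections are counted. For smooth semi-infinite constraints with a known multiplier bound, one method attains the optimal exponents for both the payoff and the constraint oracle.

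The lower bounds in Models II and III use shared equality constraints, so their feasible sets have empty interior. We have not determined the complexity of these two models when $Z$ contains a ball of radius comparable to $D$.

## 7 Appendix: Proof of Proposition 5.2

Choose $n$ so that Lemma 5.1(c) holds with $j=K+1$, and scale $b$ so that $\|z^*\|=D/3$. Let $M=4n(K+1)$. Each player's space will be $\mathbb R^{n\times M}$ with the Frobenius norm. Let $\iota$ be the first basis vector of $\mathbb R^M$, and let $W$ be a Haar-random orthogonal map on $\mathbb R^{n\times M}$.

Replace every matrix $A$ in the definitions of $f$ and $\mathcal S$ by the map $x\mapsto W(A\cdot W^{-1}x)$. Replace $b$ by $W(b\iota^\top)$. The bounds in Lemma 5.1(a) are preserved, and the solution becomes $(W(u^*\iota^\top),W(v^*\iota^\top))$.

Let $U$ and $V$ be the balls of radius $D/3$ about the origin. In Models I and II, take $Z=\mathcal S\cap X$, which does not depend on $W$. In Model III, take $Z=\{z\in\mathcal S:\|z\|\le D/3\}$. There $\Pi_Z$ is a rescaling of $\Pi_{\mathcal S}$, and $f$ depends on $W$ only through $W(b\iota^\top)$. In every case the solution on $\mathcal S$ lies in $Z$, so it solves (1.1).

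Fix the method's random bits. For a subspace $\mathcal G\subseteq\mathbb R^M$, define

$$\mathcal H(j,\mathcal G)=\{p\iota^\top+P:\ p\in\mathcal E_j,\ \text{every row of }P\text{ lies in }\mathcal G\}.$$

We reveal the restriction of $W$ to $\mathcal H=\mathcal H(j,\mathcal G)$, starting from $j=1$ and $\mathcal G=\{0\}$. We maintain the following invariant: given all revealed information, $W$ is uniform among the orthogonal maps with this restriction.

Let $x$ be a vector determined by the revealed information. The component of $W^{-1}x$ in $\mathcal H$ is known. By the invariant, its component in $\mathcal H^\perp$ has known length and a uniformly random direction. Using auxiliary randomness, we can therefore form a standard Gaussian matrix $\Gamma$, independent of the past, whose $\mathcal H^\perp$-component has this direction. If the length is zero, we draw $\Gamma$ independently.

To *process* $x$, we reveal $\Gamma$, add its rows to $\mathcal G$, and reveal $W$ on the enlarged $\mathcal H$. Afterwards $W^{-1}x\in\mathcal H$. Revealing $\Gamma$ discloses only $W^{-1}x$ and independent noise. The enlarged subspace contains $W^{-1}x$ and is determined by the revealed information. Invariance of Haar measure therefore preserves the invariant.

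For each query $(u,v)$, process $u$ and $v$. Then increase $j$ by one and reveal $W$ on the new $\mathcal H$. Left multiplication by a Hessenberg matrix maps $\mathcal H(j,\mathcal G)$ into $\mathcal H(j+1,\mathcal G)$. By Lemma 5.1(b), the revealed information determines the oracle's answer, and hence the next query.

After $K$ queries, process both blocks of the output. Now $j=K+1$, and $\mathcal G$ is spanned by $2n(K+1)=M/2$ independent standard Gaussian vectors. Thus $\mathbb E\|\Pi_{\mathcal G^\perp}\iota\|^2=\frac12$.

Write $W^{-1}\hat u=p\iota^\top+P$ with $p\in\mathcal E_{K+1}$ and the rows of $P$ in $\mathcal G$. Projecting every row onto $\mathcal G^\perp$ gives

$$\|W^{-1}\hat u-u^*\iota^\top\|\ge\|p-u^*\|\,\|\Pi_{\mathcal G^\perp}\iota\|\ge\operatorname{dist}(u^*,\mathcal E_{K+1})\,\|\Pi_{\mathcal G^\perp}\iota\|.$$

The same holds for $\hat v$. Square, add, take expectations, and apply Lemma 5.1(c). This proves (5.1) on average over $W$ and the random bits, so (5.1) holds for some fixed $W$. The argument did not use feasibility of the output. ∎

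## References

[1] J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 1965.

[2] D. Thilakasiri and D. Boob. First-order methods for variational inequality problems with semi-infinite constraints. arXiv:2610.33329, 2026.

[3] I. Tsaknakis, M. Hong, and S. Zhang. Minimax problems with coupled linear constraints: computational complexity and duality. *SIAM J. Optim.*, 2023.

[4] A. Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

[5] D. Boob, Q. Deng, and M. Khalafi. First-order methods for stochastic variational inequality problems with function constraints. arXiv:2304.04778.

[6] Y. Yao, Q. Lin, and T. Yang. Deterministic and stochastic accelerated gradient method for convex semi-infinite optimization. arXiv:2310.10993.

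[7] Y. Wu, Q. Luo, and Y. Ouyang. Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229, 2026.

[8] Y. Xu and X. Ying. First-order methods for solving convex (strongly) concave minimax problems with functional constraints. arXiv:2606.19050, 2026.

[9] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.

[10] K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Efficient algorithms for smooth minimax optimization. *NeurIPS*, 2019.

[11] T. Lin, C. Jin, and M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

[12] Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.

[13] D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.

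[14] G. Lan and Y. Li. A novel catalyst scheme for stochastic minimax optimization. arXiv:2311.02814.

[15] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.

[16] J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

[17] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.

[18] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.

[19] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[20] G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

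[21] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

[22] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

[23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
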